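# A short error analysis of coefficient-based regularized distribution regression under the moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the error bound of Guo and Liu for coefficient-based regularized distribution regression with indefinite kernels and unbounded outputs. The normal equations are written as one linear system whose operator is a positive operator plus a multiple of a rotation. An elementary stability estimate for this system and a single application of Bernstein's inequality in a Hilbert space then give the bound. No first-stage estimator is introduced, and no empirical operator is inverted. The resulting estimate is stronger than the original one. It needs no lower bound on the regularization parameter, covers every regularity index $r>0$, and yields the known learning rates with a smaller second-stage sample.

**Keywords:** distribution regression; coefficient-based regularization; indefinite kernel; moment hypothesis; learning rates

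## 1. Introduction and main results

### 1.1. Introduction

Distribution regression predicts a real response from a probability distribution that is seen only through a finite sample [1]. Let $\mathcal X$ be a compact metric space. Let $k$ be a Mercer kernel on $\mathcal X$ with reproducing kernel Hilbert space (RKHS) $\mathcal H_k$, and put $B_k=\sup_{t\in\mathcal X}k(t,t)$. A Borel probability measure $x$ on $\mathcal X$ has the mean embedding
$$\mu_x=\int_{\mathcal X}k(\cdot,t)\,dx(t).$$
The embeddings of all such measures form a compact set $X_\mu\subset\mathcal H_k$.

The data arise in two stages. First, pairs $(x_i,y_i)$, $1\le i\le m$, of a measure and a real label are drawn independently from a common law. Conditionally on these pairs, independent points $x_{i,j}\sim x_i$, $1\le j\le N$, are drawn. We observe $\hat D=\{(\{x_{i,j}\}_{j=1}^N,y_i)\}_{i=1}^m$ and compute
$$\hat\mu_i=\frac1N\sum_{j=1}^Nk(\cdot,x_{i,j})\in X_\mu .$$
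Let $\rho$ be the law of $(\mu_{x_i},y_i)$ and $\rho_{X_\mu}$ its first marginal. We write $\|\cdot\|_\rho$ and $\langle\cdot,\cdot\rangle_\rho$ for the norm and inner product of $L^2_{\rho_{X_\mu}}$. The target is the regression function $f_\rho(\mu)=\int y\,d\rho(y|\mu)$.

Let $K:X_\mu\times X_\mu\to\mathbb R$ be continuous. It need not be symmetric or positive semi-definite. For $\lambda>0$, the coefficient-based estimator is
$$f_{\hat D}=\sum_{i=1}^m\hat w_iK(\cdot,\hat\mu_i),\qquad
\hat w=\arg\min_{w\in\mathbb R^m}\Bigg\{\frac1m\sum_{j=1}^m\Big(\sum_{i=1}^mw_iK(\hat\mu_j,\hat\mu_i)-y_j\Big)^2+\lambda m\|w\|_2^2\Bigg\}.\tag{1.1}$$

For one-stage sampling, this scheme was analyzed in [2–4]. The two-stage problem was treated in [5] for Mercer kernels and in [6] for indefinite kernels, in both cases with bounded outputs. Guo and Liu [7] extended the bounds of [6] to outputs satisfying a moment hypothesis. Our purpose is to prove their main theorem by a short direct argument.

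### 1.2. Assumptions and main results

We use the assumptions of [7], with the same numbering.

**Assumption 1.** *There are $C>0$ and $M\ge1$ such that $\int|y|^l\,d\rho(y|\mu)\le C\,l!\,M^l$ for all $\mu\in X_\mu$ and all integers $l\ge2$.*

The operator $L_Kf=\int K(\cdot,\nu)f(\nu)\,d\rho_{X_\mu}(\nu)$ is compact on $L^2_{\rho_{X_\mu}}$. Let $\sigma_\ell$ be its positive singular values, with orthonormal systems $\{\phi_\ell\}$ and $\{\psi_\ell\}$ of singular functions. We take the continuous representatives given, for every $\mu\in X_\mu$, by
$$\sigma_\ell\phi_\ell(\mu)=\langle K(\mu,\cdot),\psi_\ell\rangle_\rho,\qquad \sigma_\ell\psi_\ell(\mu)=\langle K(\cdot,\mu),\phi_\ell\rangle_\rho .\tag{1.2}$$

**Assumption 2.** *There is $\kappa\ge1$ such that $\sum_\ell\sigma_\ell\phi_\ell^2\le\kappa^2$ and $\sum_\ell\sigma_\ell\psi_\ell^2\le\kappa^2$ on $X_\mu$.*

Integration gives $\sum_\ell\sigma_\ell\le\kappa^2$. The kernels
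$$K_0(\mu,\nu)=\sum_\ell\sigma_\ell\phi_\ell(\mu)\phi_\ell(\nu),\qquad K_1(\mu,\nu)=\sum_\ell\sigma_\ell\psi_\ell(\mu)\psi_\ell(\nu)$$
are positive semi-definite, with RKHSs $\mathcal H_{K_0}$ and $\mathcal H_{K_1}$. The effective dimension is $\mathcal N(\lambda)=\sum_\ell\sigma_\ell/(\sigma_\ell+\lambda)$.

**Assumption 3.** *For some $r>0$ and $g_\rho\in L^2_{\rho_{X_\mu}}$, we have $f_\rho=L_{K_0}^rg_\rho=\sum_\ell\sigma_\ell^rg_\ell\phi_\ell$, where $g_\ell=\langle g_\rho,\phi_\ell\rangle_\rho$.*

**Assumption 4.** *There are $c_\alpha>0$ and $\alpha>1$ such that $\sigma_\ell\le c_\alpha\ell^{-\alpha}$ for all $\ell$.*

**Assumption 5.** *For all $\mu\in X_\mu$, we have $K(\cdot,\mu)\in\mathcal H_{K_0}$ and $K(\mu,\cdot)\in\mathcal H_{K_1}$. There are $L>0$ and $h_1,h_2\in(0,1]$ such that, for all $\mu,\nu\in X_\mu$,*
$$\|K(\cdot,\mu)-K(\cdot,\nu)\|_{K_0}\le L\|\mu-\nu\|_{\mathcal H_k}^{h_1},\qquad \|K(\mu,\cdot)-K(\nu,\cdot)\|_{K_1}\le L\|\mu-\nu\|_{\mathcal H_k}^{h_2}.$$

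Put $h=\min\{h_1,h_2\}$, $h'=\max\{h_1,h_2\}$, $\Lambda=\log(4/\delta)$, and
$$\mathcal B=\frac{2\kappa}{\sqrt m}\Big(\frac{\kappa}{\sqrt m\,\lambda^{1/4}}+\sqrt{\mathcal N(\lambda^{1/2})}\Big),\qquad
\mathcal P=1+\lambda^{-1/4}\mathcal B,\qquad
\varepsilon=L\max_{j=1,2}\Big(\frac{B_k}{N}\Big)^{h_j/2}.$$
For $\gamma>0$, put also
$$\mathcal D=\lambda^{-3/4}N^{-h/2}\big(1+\sqrt{\log m+\gamma}\big)^{h'}.$$
The quantities $\mathcal B,\mathcal P,\mathcal D$ are the $\mathcal B_{m,\lambda},\mathcal P_{m,\lambda},\mathcal D_{m,N,\lambda}$ of [7]. The letter $c$ denotes constants, possibly different at each occurrence, that depend only on $B_k$, $\|g_\rho\|_\rho$ and the constants in the assumptions in force. They never depend on $m,N,\lambda,\delta$ or $\gamma$.

**Theorem 1.** *Suppose that Assumptions 1, 2, 3 and 5 hold. Let $p=2$; if $K$ is positive semi-definite, one may also take $p=1$. For all $m,N\ge1$, $\lambda>0$ and $\delta\in(0,1)$, with confidence $1-\delta$,*
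$$\|f_{\hat D}-f_\rho\|_\rho\le c\lambda^{\min\{1,\frac r2\}}+c\Lambda^{2p+1}\big(\mathcal P^2+\lambda^{-\frac12}\varepsilon\big)^p\big(\mathcal B+\lambda^{-\frac14}\varepsilon\big)\big(1+\lambda^{\min\{0,\frac r2-\frac14\}}\big).\tag{1.3}$$

The main theorem of [7] follows by enlarging the right-hand side.

**Corollary 1** ([7, Theorem 1]). *Under the assumptions of Theorem 1, let $r\ge\frac12$, $0<\lambda\le\kappa^4$ and $\gamma>0$. With confidence $1-\delta$, the error $\|f_{\hat D}-f_\rho\|_\rho$ is at most*
$$\begin{cases}
c\big(\log\frac{13}\delta\big)^{2r+4}\mathcal P^{2r+4}\big[\mathcal B+\lambda^{\frac r2}+\mathcal D(1+m^{-\frac12})\big]\\
\qquad\times(1+\lambda^{-\frac14}\mathcal D)\big(1+\|g_\rho\|_\rho+\lambda^{\frac r2-\frac14}\big),&\frac12\le r\le\frac32,\\[2mm]
c\big(\log\frac{13}\delta\big)^{5}\mathcal P^{5}\big[\mathcal B+\lambda^{\frac14}m^{-\frac12}+\lambda^{\min\{1,\frac r2\}}+\mathcal D(1+m^{-\frac12})\big]\\
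\qquad\times(1+\lambda^{-\frac14}\mathcal D)\big(2+\|g_\rho\|_\rho+\lambda^{\min\{\frac34,\frac r2-\frac14\}}\big),&r>\frac32.
\end{cases}\tag{1.4}$$

In [7], this bound is stated with confidence $1-\delta-e^{-\gamma}$. It is also subject there to a capacity condition and to a lower bound on $\lambda$ of order $m^{-2}\log^2(13m/\delta)$. Neither condition is needed here.

The next result implies all three bounds of [7, Theorem 2]. For a positive semi-definite kernel, we may take $h_1=h_2=h$.

**Corollary 2.** *Under the assumptions of Theorem 1, let $K$ be positive semi-definite. For $\gamma>0$, put $\mathcal A=\mathcal P+2^{\frac{h+2}2}\kappa(1+\sqrt{\gamma+\log m})^h\lambda^{-\frac12}\varepsilon$. With confidence $1-\delta$,*
$$\|f_{\hat D}-f_\rho\|_\rho\le\begin{cases}c\Lambda^3\mathcal A^3\lambda^{\frac r2},&0<r<\frac12,\\ c\Lambda^3\mathcal A^2\big(\mathcal B+\lambda^{\min\{1,\frac r2\}}+\mathcal D\big),&r\ge\frac12.\end{cases}$$

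Assumption 4 is used only to obtain learning rates.

**Corollary 3.** *Suppose that Assumptions 1–5 hold, and let $\bar r$ be the point of $[\frac12,2]$ nearest to $r$. Let $1\le\lambda_0\le\kappa^4$ and take*
$$\lambda=\lambda_0m^{-\frac{2\alpha}{2\alpha\bar r+1}},\qquad N\ge m^{\frac{\alpha+2\alpha\bar r}{h(2\alpha\bar r+1)}}.$$
*Then, with $p$ as in Theorem 1 and with confidence $1-\delta$,*
$$\|f_{\hat D}-f_\rho\|_\rho\le c\Lambda^{2p+1}m^{-\frac{\alpha\min\{r,2\}}{2\alpha\bar r+1}}.$$

### 1.3. Related work and discussions

The closest earlier arguments are those of Guo and Shi [4], Mao, Shi and Guo [6], and Guo and Liu [7], each of which builds on its predecessors. We know of no other proof of (1.4).

The proof in [7] inserts the estimator $f_D$ computed from the unobserved first-stage sample and reduces the error to six quantities $U_1,\dots,U_6$. The estimates for $U_1,\dots,U_4$ come from [4]. They include a bound involving the regularized inverse of a product of two noncommuting empirical operators. The four-term decomposition of $f_{\hat D}-f_D$ and the method for bounding $\|f_D\|_{K_0}$ come from [6]. Further tail bounds control the empirical embeddings [1] and the average of the $|y_i|$ [8].

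None of these estimates is used below. Their work is done by Propositions 3.1 and 3.2, which are proved in full. Beyond basic Hilbert space theory and probability, the only result quoted is the classical Bernstein inequality of Lemma 2.2. Table 1 compares the two analyses.

**Table 1.** The two analyses for indefinite kernels.

| | Reference [7] | This paper |
|---|---|---|
| Intermediate functions | $f_D$ and $f_\lambda$ | $f_\lambda$ |
| Probabilistic input | several tail bounds, with a union bound over the $m$ embeddings | one tail bound |
| Range of $\lambda$ | $c\,m^{-2}\log^2(13m/\delta)\le\lambda\le\kappa^4$ | $\lambda>0$ |
| Range of $r$ | $r\ge\frac12$, split at $\frac32$ | $r>0$ |
| Sufficient $N$ for $\frac12\le r\le2$ | $m^{\frac{3\alpha+2\alpha r}{h(2\alpha r+1)}}\log m$ | $m^{\frac{\alpha+2\alpha r}{h(2\alpha r+1)}}$ |
| Rate for $\frac12\le r\le2$ | $(\log m)^{h'-h}m^{-\frac{\alpha r}{2\alpha r+1}}$ | $m^{-\frac{\alpha r}{2\alpha r+1}}$ |

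Several ingredients are known. Lemma 2.1 is a coordinate form of the kernel factorization in [3, 4], and the function $f_\lambda$ and its approximation error are standard [2–4]. We reprove these facts for completeness. Writing damped least squares as an augmented system with parameter $\sqrt\lambda$ is classical in numerical linear algebra [9]. So is choosing the signs to make the symmetric part positive semi-definite [10]. For positive semi-definite $K$, our system is the real form of a complex shift, a device also used for linear models [11]. Weighted Hilbert–Schmidt concentration in terms of the effective dimension follows Caponnetto and De Vito [12]. Using an auxiliary parameter in the weight is also familiar for positive kernels.

Controlling the second stage through moments has precedents for kernel ridge regression in [13, 14]. In particular, Bachoc et al. [14] regard the exact embedding, its empirical version and the label as an i.i.d. triple.

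The step that appears to be new is Proposition 3.1, together with its application directly to the two-stage data. It transfers stability from a larger auxiliary parameter down to $\sqrt\lambda$, using only positivity.

For $\frac12<r\le1$, the exponent in our condition on $N$ equals the one obtained for kernel ridge regression in [1]. We do not claim that it is optimal. For kernel ridge regression with a Gaussian kernel, [14] improves on the requirement of [1].

Section 2 derives the linear system and the error decomposition. Section 3 proves the two estimates, and Section 4 combines them.

## 2. Preliminary results and error decomposition

From now on, $\tau=\sqrt\lambda$, and Assumptions 1, 2, 3 and 5 are in force. Let $H$ be the real space $\ell^2$, indexed in the same way as the $\sigma_\ell$. For $u,v\in H$, the operator $u\otimes v=\langle v,\cdot\rangle u$ has Hilbert–Schmidt norm $\|u\|\|v\|$. Define
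$$a(\mu)=\big(\sqrt{\sigma_\ell}\,\phi_\ell(\mu)\big)_\ell,\qquad b(\mu)=\big(\sqrt{\sigma_\ell}\,\psi_\ell(\mu)\big)_\ell,\qquad T=\operatorname{diag}(\sigma_\ell),$$
and put $f_u=\langle a(\cdot),u\rangle$ for $u\in H$. By Assumption 2, $\|a(\mu)\|\le\kappa$ and $\|b(\mu)\|\le\kappa$. In particular, the series defining $f_u$ converges uniformly. Orthonormality gives
$$\int a\otimes a\,d\rho_{X_\mu}=\int b\otimes b\,d\rho_{X_\mu}=T,\qquad\|f_u\|_\rho=\|T^{1/2}u\|.\tag{2.1}$$

**Lemma 2.1.** *For all $\mu,\nu\in X_\mu$, we have $K(\mu,\nu)=\langle a(\mu),b(\nu)\rangle$ and*
$$\|a(\mu)-a(\nu)\|\le L\|\mu-\nu\|_{\mathcal H_k}^{h_2},\qquad\|b(\mu)-b(\nu)\|\le L\|\mu-\nu\|_{\mathcal H_k}^{h_1}.$$

*Proof.* Since $\langle f_u,\phi_\ell\rangle_\rho=\sqrt{\sigma_\ell}\,u_\ell$, the map $u\mapsto f_u$ is injective. Its range, normed by $\|u\|$, is a Hilbert space with reproducing kernel $\langle a(\mu),a(\nu)\rangle=K_0(\mu,\nu)$. Thus the map is an isometry onto $\mathcal H_{K_0}$. Likewise, $u\mapsto\langle u,b(\cdot)\rangle$ is an isometry onto $\mathcal H_{K_1}$.

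By Assumption 5, $K(\cdot,\nu)=f_u$ for some $u$. Then (1.2) gives $\sqrt{\sigma_\ell}\,u_\ell=\sigma_\ell\psi_\ell(\nu)$, so $u=b(\nu)$. This proves the factorization. The two inequalities are Assumption 5 read through the isometries. □

We recall the inequality of Pinelis and Sakhanenko [15].

**Lemma 2.2.** *Let $\xi_1,\dots,\xi_m$ be i.i.d. random elements of a separable Hilbert space. Suppose that $\mathbb E\|\xi_1\|^l\le\frac12l!\,V^2R^{l-2}$ for some $V,R>0$ and all integers $l\ge2$. Then, for $\delta\in(0,1)$, with confidence $1-\delta$,*
$$\Big\|\frac1m\sum_{i=1}^m\xi_i-\mathbb E\xi_1\Big\|\le4\Big(\frac Rm+\frac V{\sqrt m}\Big)\log\frac2\delta .$$

In [12, Proposition 2], this is stated for centered moments, with $2$ in place of $4$. The form above follows from $\mathbb E\|\xi_1-\mathbb E\xi_1\|^l\le2^l\,\mathbb E\|\xi_1\|^l$.

We now rewrite the algorithm. Put $a_i=a(\hat\mu_i)$, $b_i=b(\hat\mu_i)$, and
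$$\hat T_a=\frac1m\sum_{i=1}^ma_i\otimes a_i,\qquad\hat T_b=\frac1m\sum_{i=1}^mb_i\otimes b_i,\qquad\hat q=\frac1m\sum_{i=1}^my_ia_i .$$
On $H\oplus H$, define
$$\hat T(u,v)=(\hat T_au,\hat T_bv),\qquad J(u,v)=(v,-u),$$
and let $T$ and its functions act on each component. Then $\hat T$ is positive semi-definite. The isometry $J$ commutes with $T$ and satisfies $J^*=-J$ and $J^2=-I$.

**Proposition 2.1.** *There is $\hat z=(\hat u,\hat v)\in H\oplus H$ such that $f_{\hat D}=f_{\hat u}$ and*
$$(\hat T+\tau J)\hat z=(\hat q,0).\tag{2.2}$$

*Proof.* Let $\hat u=\sum_i\hat w_ib_i$ and $\hat v=(\hat q-\hat T_a\hat u)/\tau$. Lemma 2.1 gives $f_{\hat D}=f_{\hat u}$, and the first component of (2.2) holds by definition. Differentiating the objective in (1.1) with respect to $w_i$ gives
$$\langle b_i,\hat T_a\hat u-\hat q\rangle+\tau^2m\hat w_i=0,$$
that is, $\langle b_i,\hat v\rangle=\tau m\hat w_i$. Multiplying by $b_i/m$ and summing yields $\hat T_b\hat v=\tau\hat u$, which is the second component. □

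The population counterpart of $\hat q$ is $q=\int y\,a(\mu)\,d\rho$. By Assumption 3, $q_\ell=\sigma_\ell^{r+1/2}g_\ell$. Define
$$z_\lambda=(u_\lambda,v_\lambda)=\big(T(T^2+\tau^2I)^{-1}q,\ \tau(T^2+\tau^2I)^{-1}q\big),\qquad f_\lambda=f_{u_\lambda}.$$
Direct substitution shows that
$$(T+\tau J)z_\lambda=(q,0).\tag{2.3}$$

**Proposition 2.2.** *With $c_r=\kappa^{2r+1}\|g_\rho\|_\rho$,*
$$\|f_\lambda-f_\rho\|_\rho\le c_r\tau^{\min\{r,2\}},\qquad\|z_\lambda\|\le c_r\tau^{\min\{0,r-\frac12\}}.$$

*Proof.* In coordinates,
$$\|f_\lambda-f_\rho\|_\rho^2=\sum_\ell\Big(\frac{\tau^2\sigma_\ell^r}{\sigma_\ell^2+\tau^2}\Big)^2g_\ell^2,\qquad\|z_\lambda\|^2=\sum_\ell\frac{\sigma_\ell^{2r+1}}{\sigma_\ell^2+\tau^2}\,g_\ell^2 .$$
For $0<\sigma\le\kappa^2$, the ratio $\sigma^t/(\sigma^2+\tau^2)$ is at most $\tau^{t-2}$ if $0\le t\le2$, and at most $\kappa^{2t-4}$ if $t\ge2$. Apply this with $t=r$ and $t=2r+1$. □

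By (2.1), the total error satisfies
$$\|f_{\hat D}-f_\rho\|_\rho\le\|T^{1/2}(\hat z-z_\lambda)\|+\|f_\lambda-f_\rho\|_\rho .\tag{2.4}$$
Subtracting (2.3) from (2.2) gives an equation for the vector in the first term:
$$(\hat T+\tau J)(\hat z-z_\lambda)=(\hat q-q,0)-(\hat T-T)z_\lambda .\tag{2.5}$$

## 3. Error analysis

We first show that (2.5) is stable, and then estimate its right-hand side. Fix a deterministic number $s\ge\tau$, to be chosen in Section 4, and put
$$W=(T^2+s^2I)^{-1/4}.$$
Then $\|W\|\le s^{-1/2}$ and $\|T^{1/2}W\|\le1$.

**Proposition 3.1.** *Suppose that $\|W(\hat T-T)W\|\le\frac12$. With $p$ as in Theorem 1, every $z\in H\oplus H$ satisfies*
$$\|W^{-1}z\|\le6\,(s/\tau)^p\,\|W(\hat T+\tau J)z\|.$$

*Proof.* Write $d=(\hat T+\tau J)z$, $Z=\|W^{-1}z\|$, $G=\|Wd\|$ and $\theta=s/\tau\ge1$. Since $\langle Jz,z\rangle=0$,
$$\langle\hat Tz,z\rangle=\langle d,z\rangle\le GZ.\tag{3.1}$$
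Also $\|W\hat T^{1/2}\|^2=\|W\hat TW\|\le\frac32$, so (3.1) gives $\|W\hat Tz\|^2\le\frac32GZ$.

The identity $(T+sJ)^*(T+sJ)=T^2+s^2I$ shows that $\|W(T+sJ)z\|=Z$. By hypothesis, $\|W(\hat T-T)z\|\le Z/2$. Since $(\hat T+sJ)z=\theta d-(\theta-1)\hat Tz$, it follows that
$$\frac Z2\le\|W(\hat T+sJ)z\|\le\theta G+(\theta-1)\sqrt{\tfrac32GZ}\le\theta G+\frac32(\theta-1)^2G+\frac Z4 .$$
Hence $Z\le\big(4\theta+6(\theta-1)^2\big)G\le6\theta^2G$. This proves the case $p=2$.

If $K$ is positive semi-definite, then $\phi_\ell=\psi_\ell$, so $\hat T_a=\hat T_b$ and $\langle\hat Tz,Jz\rangle=0$. Thus $\tau\|z\|^2=\langle d,Jz\rangle\le GZ$. Using $W^{-2}\le T+sI$, the hypothesis and (3.1), we get
$$Z^2\le\langle\hat Tz,z\rangle+\tfrac12Z^2+s\|z\|^2\le\tfrac12Z^2+(1+\theta)GZ.$$
Hence $Z\le4\theta G$, which proves the case $p=1$. □

The next estimate treats both sampling stages at once. The pairs $(\hat\mu_i,y_i)$ are themselves i.i.d., so Lemma 2.2 applies directly to functions of them.

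**Proposition 3.2.** *Let $M_1=\kappa+(1+C)M$ and $c_0=22M_1$. With confidence $1-\delta$,*
$$\max\big\{\|W(\hat T-T)\|,\ \|W(\hat q-q)\|\big\}\le\eta,\qquad\text{where}\quad\eta=c_0\Lambda\Big(\mathcal B+\frac\varepsilon{\sqrt s}\Big).\tag{3.2}$$

*Proof.* Let $(x,y,\hat\mu)$ be distributed as $(x_1,y_1,\hat\mu_1)$, and let $\mu=\mu_x$. For $\nu\in X_\mu$, define
$$\xi(\nu,y)=\big(Wa(\nu)\otimes a(\nu),\ Wb(\nu)\otimes b(\nu),\ yWa(\nu)\big).$$
This is an element of the Hilbert space $\mathrm{HS}(H)\oplus\mathrm{HS}(H)\oplus H$, where $\mathrm{HS}(H)$ denotes the Hilbert–Schmidt operators. By (2.1),
$$\frac1m\sum_{i=1}^m\xi(\hat\mu_i,y_i)-\mathbb E\,\xi(\mu,y)=\big(W(\hat T_a-T),\ W(\hat T_b-T),\ W(\hat q-q)\big).\tag{3.3}$$
It therefore suffices to bound the norm of (3.3) by $\eta$.

Put
$$Y=\kappa+|y|,\qquad\omega(\nu)=\|Wa(\nu)\|+\|Wb(\nu)\|,\qquad\Delta=\|a(\hat\mu)-a(\mu)\|+\|b(\hat\mu)-b(\mu)\|.$$
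These quantities satisfy
$$\mathbb E[Y^l\mid\mu]\le l!\,M_1^l\quad(l\ge2),\qquad\mathbb E\,\omega(\mu)^2\le6\mathcal N(\tau),\qquad\mathbb E[\Delta^2\mid x,y]\le4\varepsilon^2.\tag{3.4}$$
The first bound follows from Assumption 1 and Minkowski's inequality. For the second, (2.1) and $s\ge\tau$ give
$$\mathbb E\,\omega(\mu)^2\le4\sum_\ell\frac{\sigma_\ell}{(\sigma_\ell^2+s^2)^{1/2}}\le4\sqrt2\,\mathcal N(\tau).$$
For the third, condition on $(x,y)$. Then $\hat\mu$ is an average of $N$ independent vectors with mean $\mu$ and squared norm at most $B_k$. Hence $\mathbb E[\|\hat\mu-\mu\|_{\mathcal H_k}^2\mid x,y]\le B_k/N$, and Lemma 2.1 and Jensen's inequality give the claim.

We have $\|\xi(\hat\mu,y)\|\le Y\omega(\hat\mu)$. Moreover, $\omega(\hat\mu)$ is bounded both by $2\kappa/\sqrt s$ and by $\omega(\mu)+\Delta/\sqrt s$. Thus, for $l\ge2$,
$$\begin{aligned}\mathbb E\|\xi(\hat\mu,y)\|^l&\le\Big(\frac{2\kappa}{\sqrt s}\Big)^{l-2}\Big(2\,\mathbb E[Y^l\omega(\mu)^2]+\frac2s\,\mathbb E[Y^l\Delta^2]\Big)\\&\le l!\,M_1^l\Big(\frac{2\kappa}{\sqrt s}\Big)^{l-2}\Big(12\mathcal N(\tau)+\frac{8\varepsilon^2}s\Big).\end{aligned}$$
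Here we used (3.4), conditioning on $\mu$ in the first expectation and on $(x,y)$ in the second. Lemma 2.2 therefore applies with
$$R=\frac{2\kappa M_1}{\sqrt\tau},\qquad V=M_1\Big(5\sqrt{\mathcal N(\tau)}+\frac{4\varepsilon}{\sqrt s}\Big).$$
It gives, with confidence $1-\delta$,
$$\Big\|\frac1m\sum_{i=1}^m\xi(\hat\mu_i,y_i)-\mathbb E\,\xi(\hat\mu,y)\Big\|\le M_1\Lambda\Big(10\mathcal B+\frac{16\varepsilon}{\sqrt s}\Big).\tag{3.5}$$

Finally, $\|u\otimes u-v\otimes v\|_{\mathrm{HS}}\le(\|u\|+\|v\|)\|u-v\|$ implies $\|\xi(\hat\mu,y)-\xi(\mu,y)\|\le2Y\Delta/\sqrt s$. By (3.4) and the Cauchy–Schwarz inequality,
$$\|\mathbb E\,\xi(\hat\mu,y)-\mathbb E\,\xi(\mu,y)\|\le\frac{6M_1\varepsilon}{\sqrt s}.\tag{3.6}$$
Adding (3.5) and (3.6), and using $\Lambda\ge1$, completes the proof. □

## 4. Proof of main results

*Proof of Theorem 1.* Choose
$$s=\tau+(4c_0\Lambda\mathcal B)^2+4c_0\Lambda\varepsilon .$$
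This number is deterministic. It satisfies
$$\frac\eta{\sqrt s}=\frac{c_0\Lambda\mathcal B}{\sqrt s}+\frac{c_0\Lambda\varepsilon}s\le\frac12,\qquad\frac s\tau\le16c_0^2\Lambda^2\Big(\mathcal P^2+\frac\varepsilon\tau\Big).$$
On the event (3.2), we thus have $\|W(\hat T-T)W\|\le\eta/\sqrt s\le\frac12$. Applying Proposition 3.1 to (2.5) gives
$$\begin{aligned}\|T^{1/2}(\hat z-z_\lambda)\|&\le\|W^{-1}(\hat z-z_\lambda)\|\le6(s/\tau)^p\,\eta\,(1+\|z_\lambda\|)\\&\le c\Lambda^{2p+1}\Big(\mathcal P^2+\frac\varepsilon\tau\Big)^p\Big(\mathcal B+\frac\varepsilon{\sqrt\tau}\Big)(1+\|z_\lambda\|).\end{aligned}$$
Now (1.3) follows from (2.4) and Proposition 2.2. □

The corollaries require only comparisons of scalars. Write $Q=\mathcal B+\varepsilon/\sqrt\tau$. The definitions give
$$\varepsilon\le cN^{-h/2}\le c,\qquad\varepsilon\le c\tau^{3/2}\mathcal D,\qquad\mathcal B\le\sqrt\tau\,\mathcal P.\tag{4.1}$$

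*Proof of Corollary 1.* Since $\tau\le\kappa^2$, (4.1) yields
$$Q\le c(\mathcal B+\mathcal D),\qquad Q\le c\tau^{-1/2}\mathcal P,\qquad\varepsilon/\tau\le c\mathcal D.$$
Consequently,
$$\Big(\mathcal P^2+\frac\varepsilon\tau\Big)^2Q\le2\mathcal P^4Q+2\Big(\frac\varepsilon\tau\Big)^2Q\le c\mathcal P^4(\mathcal B+\mathcal D)+c\mathcal P\tau^{-1/2}\mathcal D^2 .$$
For $r\ge\frac12$, the last factor in (1.3) equals $2$. Theorem 1 with $p=2$ therefore gives, with confidence $1-\delta$,
$$\|f_{\hat D}-f_\rho\|_\rho\le c\Lambda^5\mathcal P^4\big(\mathcal B+\lambda^{\min\{1,\frac r2\}}+\mathcal D\big)\big(1+\lambda^{-\frac14}\mathcal D\big).$$
This implies both cases of (1.4), because $1\le\Lambda\le\log(13/\delta)$, $\mathcal P\ge1$ and $2r+4\ge5$. □

*Proof of Corollary 2.* Use Theorem 1 with $p=1$, and note that $\mathcal P^2+\varepsilon/\tau\le\mathcal A^2$. It remains to bound $Q(1+\tau^{\min\{0,r-1/2\}})$.

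If $\tau\ge1$, then $\mathcal N(\tau)\le\kappa^2$. The quantity is then bounded by a constant, and hence by $c\tau^{\min\{r,2\}}$. If $\tau<1$ and $r\ge\frac12$, it is at most $c(\mathcal B+\mathcal D)$ by (4.1). If $\tau<1$ and $r<\frac12$, it is at most $2\tau^{r}Q/\sqrt\tau\le2\tau^r\mathcal A$. In each case the stated bound follows. □

*Proof of Corollary 3.* Assumption 4 gives
$$\mathcal N(\tau)\le\int_0^\infty\frac{c_\alpha\,dt}{c_\alpha+\tau t^\alpha}\le c\tau^{-1/\alpha}.$$
The choices of $\lambda$ and $N$ imply
$$\tau\le\kappa^2,\qquad m^{-1}\le\tau^{2\bar r+1/\alpha},\qquad\varepsilon\le c\tau^{\bar r+1/2}.$$
Since $\bar r\ge\frac12$, we obtain
$$\mathcal B\le c\big(m^{-1}\tau^{-1/2}+m^{-1/2}\tau^{-1/(2\alpha)}\big)\le c\tau^{\bar r}.$$
Hence $Q\le c\tau^{\bar r}$ and $\mathcal P^2+\varepsilon/\tau\le c$. Because $\bar r+\min\{0,r-\frac12\}=\min\{r,2\}$, the right-hand side of (1.3) is at most $c\Lambda^{2p+1}\tau^{\min\{r,2\}}$. This is the claimed rate. □

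## Use of AI tools declaration

This article was written by an AI system.
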